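# Expected Residual Minimization for Pareto Solutions of Stochastic Vector Variational Inequalities: Optimal Sampling Rates and a Threshold at Three Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the stochastic Minty vector variational inequality, which characterizes Pareto solutions, rather than weak Pareto solutions, when its criteria are gradients of convex functions. For $m$ continuous and uniformly bounded criteria on a compact convex subset of $\mathbb R^n$, we determine, up to absolute constants, the minimax error with which the expected Pareto residual can be minimized from $N$ independent samples. If $m\le2$ or $n=1$, the error is $\min\{1,\sqrt{n/N}\}$, although the residual can be discontinuous and sample average approximation can fail. If $m\ge3$ and $n\ge2$, the minimax error does not tend to zero. Against a benchmark whose trade-offs are capped at $M\ge2$, it becomes $\min\{1,\sqrt{n\log M/N}\}$. For solvable problems with convex objectives, the same threshold governs the convergence of solutions. Below it, the sampled solution sets converge almost surely. From it on, no sampling method approaches the solution set under every distribution.

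**Keywords** Stochastic vector variational inequalities · Pareto solutions · Expected residual minimization · Minimax rates · Quasi-convex losses

**Mathematics Subject Classification (2000)** 90C33, 90C15, 90C29

## 1 Introduction

Vector variational inequalities (VVI) go back to Giannessi [1]. They come in a weak form, which excludes a strict improvement of all criteria, and a Pareto form, which also excludes improving one criterion at no cost to the others. For differentiable convex objectives, the Pareto points are exactly the solutions of the Minty VVI in Pareto form [2, 3].

With random data, one decision can seldom solve every scenario. Chen and Fukushima [4] therefore proposed expected residual minimization (ERM), and Luo and Lin [5] developed it for scalar variational inequalities. Zhao, Zhang, Yang and Lin [6] carried the approach to the weak stochastic VVI (SVVI). They proved convergence of sample average approximation (SAA), with an exponential bound, and closed by asking whether a similar analysis exists for the SVVI that characterizes Pareto solutions. This paper answers that question.

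Finite-sample results for multiobjective problems, such as [7–9], concern scalarizations, Pareto sets or stationarity measures of the *expected* objectives. Sharp results for a single objective, such as [10], use convexity and Lipschitz continuity of the loss. Neither applies here, because the Pareto residual of a scenario can be nonconvex and discontinuous, even for smooth convex objectives.

We assume that the feasible set is compact and convex and that the criteria are continuous and uniformly bounded. Our results are as follows.

- If $m\le2$ or $n=1$, the optimal error in the expected Pareto residual is of order $\min\{1,\sqrt{n/N}\}$. No bound on trade-offs is needed (Theorems 4.1 and 4.2).
- If $m\ge3$ and $n\ge2$, no distribution-free rate exists, even for solvable problems with smooth convex objectives. When trade-offs are capped at $M$, the optimal error is of order $\min\{1,\sqrt{n\log M/N}\}$. One method attains this order for all $M$ at once (Theorems 4.3 and 4.4).
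- For solvable problems with convex objectives, solutions can be located consistently under all distributions iff $m\le2$ or $n=1$ (Theorem 4.5).

The first result rests on a theorem of independent interest. The expectation of a bounded, upper semicontinuous, quasi-convex loss can be minimized at rate $\sqrt{n/N}$, without a Lipschitz constant or a logarithmic factor. This includes maximizing the probability of lying in a random open convex set, where arguments based on discarding constraints [11] lose a logarithm.

Several ingredients are borrowed. The residual is modeled on Benson's efficiency test [12], and the cap on Geoffrion's proper efficiency [13]. The leave-one-out bound comes from [14, 15]. Generating candidates from all labelings of a subsample is an idea of Hopkins et al. [16]. Our selection rule combines variance penalization [17] with chaining, as in the bounds of [18].

## 2 Residual Formulation for the Pareto VVI

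Throughout, $K\subset\mathbb R^n$ is compact and convex with nonempty interior; otherwise one passes to its affine hull. We write $\|\cdot\|$ for the norm with unit ball $K-K$, and diameters refer to this norm. By a volume comparison, for $0<\delta\le1$ there is a subset of $K$ with at most $(3/\delta)^n$ points whose open $\delta$-balls cover $K$. We put $t_+:=\max\{t,0\}$, and $C,c$ denote positive absolute constants.

Let $F_1,\dots,F_m:K\to\mathbb R^n$ be continuous and scaled so that
$$|(x-x')^TF_j(y)|\le1,\qquad\forall x,x',y\in K. \tag{1}$$
Set $a_j(x,y):=(x-y)^TF_j(y)$. The Minty VVI in Pareto form asks for $x\in K$ such that
$$\big(a_1(x,y),\dots,a_m(x,y)\big)\notin\mathbb R^m_+\setminus\{0\},\qquad\forall y\in K. \tag{2}$$
If $F_j=\nabla f_j$ with $f_j$ convex and continuously differentiable, then (2) holds iff $x$ is a Pareto minimum of $(f_1,\dots,f_m)$ on $K$ [2, 3].

We define the *Pareto residual* and, for $M\ge2$, its *capped* version by
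$$r(x):=\max\Big\{\max_j a_j(x,y):\ y\in K,\ \min_j a_j(x,y)\ge0\Big\},$$
$$r_M(x):=\max_{y\in K}\Big\{\max_j a_j(x,y)-M\max_j\big(-a_j(x,y)\big)_+\Big\}.$$
Thus $r_M(x)=0$ means that no gain exceeds $M$ times the largest accompanying loss. We also write $r_\infty:=r$.

**Lemma 2.1** *We have $0\le r\le r_M\le1$, and $r(x)=0$ iff $x$ solves (2). For finite $M$, the function $r_M$ is $(1+M)$-Lipschitz. Moreover, $r_M\downarrow r$ as $M\to\infty$, so $r$ is upper semicontinuous.*

*Proof.* The choice $y=x$ gives $r\ge0$. The other inequalities and the characterization of the zeros are immediate. By (1), each $a_j(\cdot,y)$ is 1-Lipschitz, which gives the Lipschitz bound.

If $y_M$ attains $r_M(x)$, then $\min_ja_j(x,y_M)\ge-1/M$. Hence any accumulation point $y$ of $y_M$, as $M\to\infty$, is admissible for $r(x)$, and $\lim_Mr_M(x)\le\max_ja_j(x,y)\le r(x)$. □

The next property separates two criteria from three.

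**Theorem 2.1** *Suppose $m\le2$ or $n=1$. Then, for every finite $A\subset K$,*
$$r(x)\le\max_{x'\in A}r(x')+\operatorname{diam}A,\qquad\forall x\in\operatorname{conv}A. \tag{3}$$

*Proof.* We may assume $r(x)>\operatorname{diam}A$. Let $y$ attain $r(x)$, say $r(x)=a_1(x,y)$.

Let $m=2$. The affine function $a_2(\cdot,y)$ is nonnegative at $x$, hence at some $x'\in A$. Also $a_1(x',y)\ge r(x)-\operatorname{diam}A>0$. So $y$ is admissible for $r(x')$, and (3) follows. For $m=1$, any $x'\in A$ will do.

Let $n=1$ and, say, $y<x$. Then $F_j(y)\ge0$ for all $j$, so $r(\max A)\ge r(x)$. □

Our negative results for $m\ge3$, $n\ge2$ all use one family of examples. Let $K=[0,1]^n$. Let $w$ stand for either $x_1$ or $1-x_1$, and let $v$ be one of the other coordinates. Given a convex $C^1$ function $h(w,v)$ with $|h_w|,|h_v|\le\frac12$ on $[0,1]^2$, put
$$f_1=-w,\qquad f_2=\frac{h+v}4,\qquad f_3=\dots=f_m=\frac{h-v}4,\qquad F_j=\nabla f_j. \tag{4}$$

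**Lemma 2.2** *The data (4) satisfy (1) and have the following properties.*

(i) *If $x_1=\frac12$, then $r_M(x)\le\frac12$ for all $M$.*

(ii) *If $h_w(w,v)\ge b>0$ at $x$, then $r_M(x)=0$ for all $M\ge8/b$.*

(iii) *If $h_w(1,v)\le0$, then $r(x)\ge1-w$.*

*Proof.* For $j\ge2$, we have $|\partial_wf_j|+|\partial_vf_j|\le\frac12$. This gives (1) and (i).

For (ii), take $\mu_1=h_w/4$, $\mu_2=(1-h_v)/2$ and $\mu_3=(1+h_v)/2$, evaluated at $x$. Then $\sum_{j\le3}\mu_jF_j(x)=0$, so monotonicity gives $\sum_{j\le3}\mu_ja_j(x,y)\le0$ for all $y$. Each weight is at least $b/4$, and their sum is at most 2. Therefore $\max_ja_j\le(8/b)\max_j(-a_j)_+$.

For (iii), let $y$ be obtained from $x$ by setting $w=1$. Then $a_1=1-w$, and $a_j=(w-1)h_w(1,v)/4\ge0$ for $j\ge2$. □

## 3 Pareto SVVI and its Deterministic Reformulation

Let $\xi$ be a random element of a standard Borel space $\Xi$, with law $P$. We make two assumptions.

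(A1) Each $F_j(x,\xi)$ is continuous in $x\in K$ and measurable in $\xi$.

(A2) Condition (1) holds for every $\xi\in\Xi$.

We call $(K,\Xi,F)$ a *model*. Monotonicity is not assumed. The Pareto SVVI asks for $x\in K$ that solves (2) for $P$-almost every $\xi$, and $\operatorname{Sol}(P)$ denotes its solution set.

The residuals $r_M(x,\xi)$ are jointly measurable, and so is their limit $r(x,\xi)$. The ERM formulation is
$$\min\ \theta(x):=\mathbb E[r(x,\xi)]\quad\text{s.t. }x\in K. \tag{5}$$
We also put $\theta_M(x):=\mathbb E[r_M(x,\xi)]$. By Lemma 2.1 and dominated convergence,
$$\operatorname{Sol}(P)=\{x:\theta(x)=0\},\qquad\inf_K\theta_M\downarrow\inf_K\theta\quad(M\to\infty). \tag{6}$$
The infimum in (5) need not be attained.

**Remark 3.1** The model in [6] uses one weight vector for all scenarios, which can lose solutions. For $F_1=x-\xi$, $F_2=x+1$ and $\xi\in\{1,2\}$, the point $0$ solves both scenarios, but with different weights. Formulation (5) involves no weights.

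SAA is unreliable for (5) already with two criteria. The following example adapts the overfitting constructions of [19].

**Example 3.1** Let $K=[0,1]\times D$, where $D$ is the unit disk. Write $x=(x_1,v)$, and fix $J$ points $e_1,\dots,e_J$ on the unit circle. Let $\delta>0$ be the least Euclidean distance from an $e_j$ to the convex hull of $0$ and the other points.

A scenario consists of a fair choice of $w\in\{x_1,1-x_1\}$ and a polygon $Q$, the convex hull of $0$ and a uniformly random subset of the $e_j$. With $d(v,Q)$ the Euclidean distance, take
$$f_1=-w,\qquad f_2=\tfrac18\big(d(v,Q)^2+\tfrac12\delta^2w\big).$$
If $v\in Q$, a positive combination of the gradients vanishes, so $r=0$. If $v=e_j\notin Q$, let $y$ have $w=1$ and second component halfway between $e_j$ and its projection onto $Q$. This $y$ shows that $r\ge1-w$.

Hence $\theta(x_1,0)=0$, while $\theta(x_1,e_j)\ge\frac14$. If $J\gg2^N$, then with probability close to one some $e_j$ lies in all $N$ sampled polygons. The point $(x_1,e_j)$ then minimizes the sample average.

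We therefore allow every *estimator*, that is, every measurable map $\hat x:\Xi^N\to K$ applied to $N$ independent samples. It may depend on the model, but not on $P$. For $M\in[2,\infty]$, the minimax error is
$$\mathcal R(n,m,N,M):=\sup_{\text{models}}\ \inf_{\hat x}\ \sup_P\ \Big\{\mathbb E[\theta(\hat x)]-\inf_K\theta_M\Big\}.$$
The estimator is always judged by the exact residual $\theta$. A finite $M$ only weakens the benchmark.

## 4 Convergence Analysis

Our main result determines $\mathcal R$ for all values of its arguments.

**Theorem 4.1** *For all $n,m,N\ge1$ and $M\in[2,\infty]$, up to absolute constant factors,*
$$\mathcal R(n,m,N,M)\asymp\begin{cases}\min\{1,\sqrt{n/N}\},& m\le2\ \text{ or }\ n=1,\\[2pt] \min\{1,\sqrt{n\log M/N}\},& m\ge3\ \text{ and }\ n\ge2.\end{cases}$$
*The lower bounds hold for gradients of smooth convex functions on a cube, and also for randomized estimators.*

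The proof occupies Sections 4.1–4.3.

### 4.1 Optimal Rate for at Most Two Criteria

Put $d:=n+1$, and let $\mathbb B$ be the closed Euclidean unit ball. Consider a finite nonempty family of bounded open convex sets $U_i$ with a common point. Its *value* is the lexicographically largest element of the compact convex set
$$\bigcap_iG_i,\qquad G_i:=\{(\rho,x)\in\mathbb R^{n+1}:\rho\ge0,\ x+\rho\mathbb B\subset\operatorname{cl}U_i\}.$$
The $x$-component of the value is called the *center*. The value has $\rho>0$, so the center belongs to every $U_i$.

**Lemma 4.1** *Some subfamily of at most $d$ sets has the same value. If $U_1,\dots,U_{k+1}$ are independent and identically distributed and contain a fixed point, then the center of $U_1,\dots,U_k$ lies outside $U_{k+1}$ with probability at most $d/(k+1)$.*

*Proof.* The points lexicographically larger than the value form a convex set $H$ that misses $\bigcap_iG_i$. By Helly's theorem in $\mathbb R^{n+1}$, at most $n+2$ of the sets $H,G_1,G_2,\dots$ have empty intersection. The set $H$ must be among them, which proves the first claim.

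Apply this to all $k+1$ sets. Deleting a set $U_i$ outside the chosen subfamily does not change the value, so the center of the remaining sets lies in $U_i$. This fails for at most $d$ indices $i$, and symmetry gives the second claim. □

**Theorem 4.2** *Let $\ell:K\times\Xi\to[0,1]$ be jointly measurable. Suppose that each $\ell(\cdot,\xi)$ is upper semicontinuous and satisfies (3), as every quasi-convex function does. Put $\Theta(x):=\mathbb E[\ell(x,\xi)]$. Then there is an estimator such that, for every $P$,*
$$\mathbb E[\Theta(\hat x)]\le\inf_K\Theta+C\sqrt{n/N}.$$

*Proof.* We use two disjoint subsamples of size $N':=\lfloor N/2\rfloor$. Put $\varepsilon:=\sqrt{d/N'}$. We may assume $N\ge2$ and $\varepsilon\le\frac18$, since otherwise the claim is trivial.

Let $L:=\lceil\log_2(1/\varepsilon)\rceil$. For $l=0,\dots,L$, set
$$\delta_l:=2^{-l},\qquad k_l:=d\,2^l,\qquad\lambda_l:=\varepsilon2^{l/2}.$$
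Then $\delta_L\le\varepsilon<2\delta_L$, $k_l\le N'$ and $\lambda_l\le\frac12$.

*Step 1: Candidates.* Choose $Z_l\subset K$ with $|Z_l|\le(3/\delta_l)^n$ whose open $\delta_l$-balls cover $K$. Let $T_l:=\{\delta_l,2\delta_l,\dots,1+\delta_l\}$. For $z\in Z_l$ and $t\in T_l$, define
$$U_l(z,t,\xi):=\operatorname{conv}\{x\in\operatorname{int}K:\ \|x-z\|<\delta_l,\ \ell(x,\xi)<t\}.$$
This set is open, by upper semicontinuity. By (3),
$$\ell(x,\xi)\le t+2\delta_l,\qquad\forall x\in U_l(z,t,\xi). \tag{7}$$

Let $\xi_1,\dots,\xi_{N'}$ be the first subsample. Let $X_l$ consist of the centers of all families $\{U_l(z,t_i,\xi_i):i\in I\}$ that have a common point, where
$$z\in Z_l,\qquad I\subset\{1,\dots,k_l\},\qquad1\le|I|\le d,\qquad t_i\in T_l.$$
The set $X_l$ is nonempty, and $|X_l|\le(3\cdot2^l)^d(e2^l)^d(2^{l+1})^d$. Hence
$$\log|X_l|\le3d(l+1). \tag{8}$$
The support functions of the sets $U_l$ can be computed on a countable dense subset of $K$. They are therefore measurable in $\xi$, and so are the centers [20, Chap. 14].

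*Step 2: Selection.* Write $\hat P$ for the average over the second subsample, and $P$ for expectation in $\xi$. For a chain $(x_0,\dots,x_L)\in X_0\times\dots\times X_L$, put
$$D_0:=\ell(x_0,\cdot),\qquad D_l:=\ell(x_l,\cdot)-\ell(x_{l-1},\cdot)\quad(l\ge1).$$
The estimator $\hat x$ is the last point of a chain that minimizes
$$\Phi(x_0,\dots,x_L):=\hat P\ell(x_L,\cdot)+\sum_{l=0}^L\lambda_l\hat PD_l^2.$$

*Step 3: Deviations.* Condition on the first subsample. We have $e^{-s-s^2}\le1-s$ for $|s|\le\frac12$. Thus any fixed function $D$ with $|D|\le1$ satisfies
$$\mathbb E\exp\Big(N'\lambda_l\big[(P-\hat P)D-\lambda_l\hat PD^2\big]\Big)\le\big(e^{\lambda_lPD}(1-\lambda_lPD)\big)^{N'}\le1.$$
Let $W_l$ be the maximum of the bracket over all possible $D_l$. By Jensen's inequality and (8),
$$\mathbb E[W_l]\le\frac{6d(l+1)}{N'\lambda_l}=6\varepsilon(l+1)2^{-l/2}.$$
Since $\ell(x_L,\cdot)=\sum_lD_l$, every chain satisfies $\Theta(x_L)\le\Phi+\sum_lW_l$. Consequently,
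$$\mathbb E[\Theta(\hat x)]\le\mathbb E[\min\Phi]+C\varepsilon. \tag{9}$$

*Step 4: A good chain.* By Fatou's lemma, $\Theta$ is upper semicontinuous. So there is $x^*\in\operatorname{int}K$ with $\Theta(x^*)\le\inf_K\Theta+\varepsilon$.

Fix $l$, and choose $z\in Z_l$ with $\|x^*-z\|<\delta_l$. Let $t(\xi)$ be the least element of $T_l$ that exceeds $\ell(x^*,\xi)$. The sets $U(\xi):=U_l(z,t(\xi),\xi)$ all contain $x^*$. Let $x_l^*$ be the center of $U(\xi_1),\dots,U(\xi_{k_l})$.

By Lemma 4.1, $x_l^*\in X_l$. Moreover, for an independent $\xi$, we have $x_l^*\in U(\xi)$ with probability at least $1-\delta_l$. In that event, (7) gives $\ell(x_l^*,\xi)\le\ell(x^*,\xi)+3\delta_l$. Therefore $E_l:=\ell(x_l^*,\xi)-\ell(x^*,\xi)$ satisfies
$$\mathbb E[(E_l)_+]\le4\delta_l.$$
Near-optimality of $x^*$ turns this one-sided bound into a two-sided one. Indeed, $\mathbb E[E_l]\ge-\varepsilon\ge-2\delta_l$, so
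$$\mathbb E|E_l|=2\mathbb E[(E_l)_+]-\mathbb E[E_l]\le10\delta_l.$$
Along the chain $(x_l^*)$, it follows that $\mathbb E[D_l^2]\le\mathbb E|D_l|\le30\delta_l$ for all $l$. This chain depends only on the first subsample. Hence
$$\mathbb E[\min\Phi]\le\Theta(x^*)+4\delta_L+30\sum_l\lambda_l\delta_l\le\inf_K\Theta+C\varepsilon.$$
Together with (9), this proves the theorem. □

### 4.2 Optimal Rate for Capped Trade-Offs

For general $m$, we apply SAA to the capped residual and let the data choose the cap.

**Theorem 4.3** *Suppose (A1) and (A2) hold. There is an estimator such that, for every $P$,*
$$\mathbb E[\theta(\hat x)]\le\inf_{2\le M<\infty}\Big\{\inf_K\theta_M+C\sqrt{n\log M/N}\Big\}.$$
*In particular, $\mathbb E[\theta(\hat x)]\to\inf_K\theta$ for each fixed $P$ as $N\to\infty$.*

*Proof.* Let $M_k:=2^{2^k}$ for $k\ge0$, and let $P_N$ be the sample average. Put
$$\Delta_k:=\sup_{x\in K}|(P_N-P)r_{M_k}(x,\cdot)|.$$
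By Lemma 2.1, these functions take values in $[0,1]$ and have uniform $\delta$-covering number at most $(3(1+M_k)/\delta)^n$. Dudley's entropy bound [21] gives $\mathbb E[\Delta_k]\le C_0\sqrt{n2^k/N}$, with $C_0$ absolute.

Set $\pi_k:=(C_0+1)\sqrt{n2^k/N}$. By the bounded differences inequality,
$$\operatorname{Prob}\{\Delta_k>\pi_k+t\}\le\exp(-2^{k+1}-2Nt^2),\qquad t\ge0.$$
Hence $W:=\sup_k(\Delta_k-\pi_k)_+$ satisfies $\mathbb E[W]\le C/\sqrt N$.

Let $(\hat x,\hat k)$ be a measurable minimizer of $P_Nr_{M_k}(x,\cdot)+\pi_k$. For every $x$ and $k$,
$$\theta(\hat x)\le\theta_{M_{\hat k}}(\hat x)\le P_Nr_{M_k}(x,\cdot)+\pi_k+W.$$
Take expectations, and choose the least $k$ with $M_k\ge M$, so that $2^k\le2\log_2M$. This gives the bound. The last assertion follows from (6). □

### 4.3 Lower Bounds

**Theorem 4.4** *The following bounds hold for models given by smooth convex objectives on $[0,1]^n$, and for randomized estimators.*

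(i) *For all $n,m$ and $M$, we have $\mathcal R\ge c\min\{1,\sqrt{n/N}\}$.*

(ii) *If $m\ge3$ and $n\ge2$, then $\mathcal R\ge c\min\{1,\sqrt{n\log M/N}\}$.*

(iii) *If $m\ge3$ and $n\ge2$, then for each $N$ there is a model in which every estimator has $\mathbb E[\theta(\hat x)]\ge\frac18$ for some $P$ with $\operatorname{Sol}(P)\ne\emptyset$.*

*Proof.* (i) This is Assouad's argument [22]. Let $\xi=(i,s)$ with $i\in\{1,\dots,n\}$ and $s=\pm1$, and let every $F_j$ be $s$ times the $i$th unit vector. For all $M$, the residual $r_M$ equals $x_i$ if $s=1$, and $1-x_i$ if $s=-1$.

Put $\gamma:=\frac18\min\{1,\sqrt{n/N}\}$. For $\sigma\in\{\pm1\}^n$, draw $i$ uniformly, and let $s=\sigma_i$ with probability $\frac12+\gamma$. Then
$$\theta(x)-\inf_K\theta_M=\frac{2\gamma}n\sum_i\Big|x_i-\frac{1-\sigma_i}2\Big|.$$
If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between their sample laws is at most $22\gamma^2N/n\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. Each term of the sum therefore has mean at least $\frac14$ when $\sigma$ is uniform. This proves (i).

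(ii) Fix a smooth $\psi:\mathbb R\to[0,1]$ with compact support in $]0,1[$ and $\psi(\frac12)=1$. For an integer $J\ge16$ and $\sigma\in\{0,1\}^J$, put
$$\varphi_\sigma(t):=-1+2\sum_{j=0}^{J-1}\sigma_j\psi(t-j).$$
Let $A\ge1$ be an absolute bound for $|\varphi_\sigma'|$ and $|\varphi_\sigma''|$. Set $b:=1/(16A^2J^2)$ and
$$h(w,v):=\frac{v^2}8+b\,\varphi_\sigma(Jv)\,w+\frac{bw^2}4.$$
On $[0,1]^2$, we have $h_{ww}=b/2$, $h_{vv}\ge\frac3{16}$ and $h_{wv}^2\le b/16$, so $h$ is convex. Also $|h_w|,|h_v|\le\frac12$. Thus (4) applies.

Call $[j/J,(j+1)/J]$ the $j$th cell. Lemma 2.2 yields two facts.

- If $\sigma_j=0$ and $v$ is in the $j$th cell, then $h_w(1,v)=-b/2$, so $r\ge1-w$.
- If $\sigma_j=1$ and $v$ is the midpoint of the $j$th cell, then $h_w\ge b$, so $r_M=0$ for $M\ge128A^2J^2$.

For finite $M$, take $J:=\lfloor\sqrt{M/(128A^2)}\rfloor$. By (i), we may assume that $M$ exceeds an absolute constant, so that $J\ge16$ and $\log J\ge\frac14\log M$. Put
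$$\gamma:=\min\Big\{\frac12,\ \frac14\sqrt{\frac{(n-1)\log J}N}\Big\}.$$

The unknown distribution is indexed by cells $j_2,\dots,j_n$. A scenario is drawn as follows. Choose $i$ uniformly from $\{2,\dots,n\}$ and set $v=x_i$. Choose $w\in\{x_1,1-x_1\}$ by a fair coin. Draw the bits $\sigma_j$ independently, with mean $\frac12+\gamma$ for $j=j_i$ and mean $\frac12$ otherwise.

Let $x^*$ have $x_1^*=\frac12$, and let $x_i^*$ be the midpoint of cell $j_i$. The second fact and Lemma 2.2(i) give
$$\theta_M(x^*)\le\tfrac12\big(\tfrac12-\gamma\big).$$
For any estimate $\hat x$, let $\hat\jmath_i$ be a cell containing $\hat x_i$. The mean of $1-w$ is $\frac12$, whatever $\hat x_1$ is. So the first fact gives
$$\theta(\hat x)-\theta_M(x^*)\ge\frac{\gamma}{2(n-1)}\sum_{i=2}^n\mathbf 1\{\hat\jmath_i\ne j_i\}. \tag{10}$$

Now let the $j_i$ be independent and uniform. Given the other indices, compare the sample law with the law in which the bias for coordinate $i$ is removed. Their divergence is at most $4\gamma^2N/(n-1)\le\frac14\log J$, and this bounds the mutual information between $j_i$ and the sample. Fano's inequality [22] gives
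$$\operatorname{Prob}\{\hat\jmath_i\ne j_i\}\ge1-\frac14-\frac{\log2}{\log J}\ge\frac12.$$
The mean of (10) is thus at least $\gamma/4$. This proves (ii) for finite $M$.

(iii) In the same construction, take $J\ge16$ with $\log J\ge4N$. Then $\gamma=\frac12$ and $\theta(x^*)=0$, and the bound $\gamma/4$ equals $\frac18$. This also proves (ii) for $M=\infty$. □

*Proof of Theorem 4.1.* We always have $\mathcal R\le1$. If $m\le2$ or $n=1$, Lemma 2.1 and Theorem 2.1 allow us to apply Theorem 4.2 to $\ell=r$, and $\inf_K\theta\le\inf_K\theta_M$. In the other case, the upper bound is Theorem 4.3. The lower bounds are Theorem 4.4. □

**Remark 4.1** The threshold is specific to Pareto solutions. The weak residual $\max_y\min_ja_j(x,y)$ is 1-Lipschitz, so Dudley's bound gives SAA the rate $\sqrt{n/N}$ for every $m$.

**Remark 4.2** For convex objectives, one may replace $a_j(x,y)$ by $f_j(x)-f_j(y)$. Then $r(x)$ is the largest amount by which one objective can be lowered while none is raised. Theorem 4.1 holds for this residual too. Lemmas 2.1 and 2.2 are unchanged, and the proof of Theorem 2.1 needs only the convexity of $a_j(\cdot,y)$ and $a_j(y,y)=0$.

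### 4.4 Convergence of Solutions

By Theorem 4.3, the expected residual converges to its infimum for each fixed $P$. We now ask whether the decisions can be made to approach $\operatorname{Sol}(P)$. Write $S(\xi)$ for the solution set of (2) in scenario $\xi$. It has been known since [23] that Pareto sets need not be closed for three criteria. We show that no choice of method compensates for this.

We use two classical facts [24, Sects. 32 and 35]. First, the Cantor space contains disjoint coanalytic sets $A_1,A_2$ that no Borel set separates. Second, for each coanalytic set $A$ there is a continuous map $z\mapsto T(z)$ into the trees on the positive integers such that $z\in A$ iff $T(z)$ has no infinite branch.

**Theorem 4.5** *Consider models satisfying (A1) and (A2), with $F_j=\nabla f_j$ and each $f_j(\cdot,\xi)$ convex.*

(i) *Suppose $m\le2$ or $n=1$, and $\operatorname{Sol}(P)\ne\emptyset$. Then, with probability one, $\bigcap_{i\le N}S(\xi_i)$ converges to $\operatorname{Sol}(P)$ in the Hausdorff distance.*

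(ii) *Suppose $m\ge3$ and $n\ge2$. There is one model, with compact $\Xi$ and semialgebraic data, having the following property. For every sequence of estimators $\hat x_N$, there is a discrete $P$ with $\operatorname{Sol}(P)\ne\emptyset$ and*
$$\limsup_{N\to\infty}\operatorname{Prob}\Big\{\operatorname{dist}\big(\hat x_N,\operatorname{Sol}(P)\big)\ge\tfrac1{12}\Big\}\ge\tfrac12.$$

*Proof.* (i) We first recall why each $S(\xi)$ is closed. This is clear for $m=1$. For $n=1$, a point $y$ that violates (2) for $x$ does so for all points on the same side of $y$.

Let $m=2$, and let Pareto points $x_k$ converge to $x$. Suppose that $f_1(y)<f_1(x)$ and $f_2(y)\le f_2(x)$. For large $k$, we have $f_1(y)<f_1(x_k)$, hence $f_2(x_k)<f_2(y)$. Fix such a $k$. A point of $]y,x_k[$ close to $y$ is strictly better than $x$ in both objectives. It then dominates $x_{k'}$ for large $k'$, a contradiction.

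It follows that $\operatorname{Sol}(P)$ is closed. Using a countable dense subset of it, we see that $\operatorname{Sol}(P)\subset\bigcap_iS(\xi_i)$ almost surely.

Conversely, fix a countable base of open sets. If $x\notin\operatorname{Sol}(P)$, then $x$ has a basic neighborhood that misses $S(\xi)$ with positive probability. Almost surely, every such basic set misses some $S(\xi_i)$. Hence $\bigcap_iS(\xi_i)=\operatorname{Sol}(P)$. A decreasing sequence of nonempty compact sets converges to its intersection, which proves (i).

(ii) We use (4) with $v=x_2$. A scenario consists of the choice of $w\in\{x_1,1-x_1\}$ and a closed, possibly degenerate, interval $I\subset[0,1]$. Put
$$h(w,v):=\frac{\operatorname{dist}(v,I)^2}{4(2-w)}.$$
This function is convex and $C^1$, with $|h_w|,|h_v|\le\frac12$. By Lemma 2.2, $x\in S(\xi)$ if $v\notin I$, while $x\notin S(\xi)$ if $v\in I$ and $w<1$. Suppose $P$ is discrete and $w$ is chosen by an independent fair coin. Then $x\in\operatorname{Sol}(P)$ iff $x_2$ avoids every interval of positive probability.

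Enumerate the rationals of $[0,1]$ as $q_1,q_2,\dots$, and the finite nonempty words of positive integers as $s_1,s_2,\dots$. Let $I_s$ be the closure of the set of irrationals in $[0,1]$ whose continued fraction begins with $s$. Given a tree $T$, define $P_T$ by the following rule for each $j\ge1$:

- with probability $2^{-j-1}$, take $I=\{q_j\}$;
- with probability $2^{-j-1}$, take $I=I_{s_j}$ if $s_j\notin T$, and $I=\{0\}$ otherwise.

Then $x\in\operatorname{Sol}(P_T)$ iff $x_2$ is irrational and its continued fraction is a branch of $T$. The map $T\mapsto P_T$ is continuous in total variation.

Take $A_1,A_2$ as above, with associated trees $T_1(z),T_2(z)$. Let $T(z)$ be the tree whose nonempty words are the digit 1 followed by a word of $T_1(z)$, or the digit 3 followed by a word of $T_2(z)$. Since $A_1\cap A_2=\emptyset$, the problem with law $P_{T(z)}$ is solvable for every $z$. For $z\in A_1$, all solutions have $x_2\in\,]\frac14,\frac13[$. For $z\in A_2$, all solutions have $x_2\in\,]\frac12,1[$.

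The set
$$B:=\Big\{z:\ \liminf_{N\to\infty}P_{T(z)}^N\big\{(\hat x_N)_2>\tfrac5{12}\big\}>\tfrac12\Big\}$$
is Borel. If the conclusion of (ii) failed, $B$ would contain $A_2$ and miss $A_1$. This is impossible. □

**Remark 4.3** The proof of (ii) uses only that the law of the output is a Borel function of $P$. It therefore also covers methods that are given $P$ itself, and pointwise limits of such methods. Sending penalty or smoothing parameters to their limits, in any order, does not help.

**Remark 4.4** Theorems 4.4 and 4.5(ii) also hold for the Stampacchia form, in which $a_j(x,y)=(x-y)^TF_j(x)$. Lemma 2.2 remains true because $h_w(w,v)\le h_w(1,v)$. We do not claim the upper bounds for that form.

## 5 Conclusions

The question raised in [6] has a sharp answer under (A1) and (A2). With at most two criteria, or in dimension one, the expected Pareto residual can be minimized at the optimal rate $\sqrt{n/N}$, although SAA has to be replaced by a different estimator. In all other cases there is no distribution-free rate, and no method converges to the solution set under every solvable distribution. Capping trade-offs at $M$ restores a rate, at the unavoidable price of a factor $\sqrt{\log M}$.

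Our results are statistical, and the estimators are not claimed to run in polynomial time. Theorem 4.5(i) is proved for gradient criteria, and we leave open whether solutions can be located for two monotone criteria that are not gradients.
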